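# Learning the latent dimension of dynamic relational data down to the detection threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic latent space models for binary relational data are usually fitted with too many coordinates, relying on a multiplicative gamma prior to find the dimension. We determine how well this works in the logistic Gaussian process model of Durante and Dunson. The data are generated from the model with known temporal correlation, the number of units $n$ grows, and the number of times and the truncation level are fixed. We identify a critical variance $(n\rho)^{-1/2}$, with $\rho$ the norm of an explicit operator. No procedure can consistently detect a coordinate whose variance is a fixed factor below this value. The exact posterior estimates every variance above it with vanishing relative error, and hence recovers the dimension whenever all nonzero variances exceed it by a fixed factor. When the true parameter is fixed and the model is overfitted, the posterior also locates the threshold itself: the largest redundant variance is asymptotically equal to the critical one. If in addition all nonzero true variances exceed one, the active coordinates occupy the last positions instead of the first.

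## 1 Introduction

Relations among a set of units are often recorded at several times, and a basic question is how many latent features drive them. Durante and Dunson (2013) express the log-odds of each link as a baseline plus an inner product of Gaussian process trajectories. They give the variances of the coordinates the multiplicative gamma prior of Bhattacharya and Dunson (2011), and read the dimension from the point where the estimated variances drop. Their evidence that this recovers the dimension is numerical. Since no variance is ever zero under the prior, it is unclear how small a redundant variance becomes, where the cut should be placed, and how weak a real coordinate can be before it is missed.

Later work has examined the prior (Durante, 2017) and proposed replacements (Legramanti et al., 2020). For static networks, Loyal and Chen (2023) prove that a spike-and-slab posterior does not exceed a constant multiple of the true dimension. Lv et al. (2025) obtain a similar bound, exclude underestimation under a signal strength condition, and note that exact consistency is beyond such arguments. These results allow deterministic positions and growing dimensions, which we do not, but they give neither the exact dimension nor a sharp boundary for finding it. For high-dimensional matrix factorizations, Mauri and Dunson (2026) show that empirical Bayes variances of redundant components vanish.

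Sharp boundaries are known for spiked random matrices (Baik et al., 2005; Perry et al., 2018). Closest to our setting, Mergny et al. (2024) treat one spike with a known block variance profile, and Yang et al. (2026) treat correlated spikes in several Gaussian matrices, where the threshold involves the entrywise square of the correlation matrix. Our threshold combines these two forms. In a latent space model, however, both the mean and the variance profile depend on the other, unknown coordinates. The error in estimating those coordinates is of the same order as the signal to be detected.

We show that, for a correctly specified model with fixed numbers of times and fitted coordinates, this error does not move the threshold, and that the original posterior attains it. The result is uniform over bounded parameters, so it allows strong, intermediate and nearly critical coordinates at once. For a fixed true parameter, we also determine the size and position of the largest redundant coordinate.

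Section 2 defines the model and the threshold, and gives the lower bound. Section 3 describes the posterior, and Section 4 discusses limitations. The longer proofs are in the Appendix.

## 2 Dynamic Latent Space Model

### 2.1 Notation and Motivation

We observe symmetric binary $n\times n$ matrices $Y=(Y_1,\dots,Y_T)$ with zero diagonal. Let $g(s)=1/(1+e^{-s})$ and $w=g(1-g)$. Given the latent variables, the entries with $i<j$ are independent and
$$
y_{ijt}\sim \mathrm{Bern}\{g(s_{ijt})\},\qquad s_{ijt}=\mu_t+\sum_{h=1}^H v_h z_{iht}z_{jht}. \tag{1}
$$
The standardized trajectories $z_{ih}\in\mathbb R^T$ are independent $N(0,K)$. Thus $v_h^{1/2}z_{ih}$ is the $h$th coordinate of unit $i$, and $v_h$ is the parameter $\tau_h^{-1}$ of Durante and Dunson.

Throughout, $T$ and $H$ are fixed, and $K$ is a known positive definite correlation matrix with no zero entry. The squared exponential correlation at distinct times is an example.

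Write $\theta=(\mu,v)\in\mathbb R^T\times[0,\infty)^H$. Let $P_\theta$ be the law of $Y$ with the trajectories integrated out, and $p_\theta$ its mass function. This law depends on $v$ only through the ordered values $v_{(1)}\ge\dots\ge v_{(H)}$. The dimension is the number of nonzero variances. We let $\Theta$ denote any compact set of parameters.

### 2.2 Detection threshold

Let $\gamma$ be the law of $z_i=(z_{i1},\dots,z_{iH})$, and let $\Gamma$ have entries $\Gamma_{tt'}=K_{tt'}^2$. Define an operator on $L^2(\gamma;\mathbb R^T)$ by
$$
(\mathcal W_\theta f)_t(z)=\int w\Big(\mu_t+\sum_h v_hz_{ht}z'_{ht}\Big)f_t(z')\,\gamma(dz'),
$$
and put
$$
\rho(\theta)=\|\Gamma^{1/2}\mathcal W_\theta\Gamma^{1/2}\|,\qquad v_*(\theta)=\{n\rho(\theta)\}^{-1/2}. \tag{2}
$$
The function $\rho$ is continuous by dominated convergence. Testing on constant functions and using $w\le1/4$ gives
$$
\|\Gamma\|\min_t E\,w(s_{12t})\le\rho(\theta)\le\|\Gamma\|/4 .
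$$
Hence $\|\Gamma\|$ acts as the effective number of times over which information is pooled.

**Theorem 1.** *Let $\theta_n\in\Theta$ and $\epsilon>0$. Obtain $\theta_n'$ from $\theta_n$ by setting to zero some variances that are at most $(1-\epsilon)v_*(\theta_n)$. Then $P_{\theta_n}$ and $P_{\theta'_n}$ are mutually contiguous. This remains true if the trajectories of all other coordinates are observed.*

The proof is in the Appendix.

**Corollary 2.** *Let $\theta$ be fixed, of dimension less than $H$. Obtain $\theta_n$ by adding a coordinate of variance $(1-\epsilon)v_*(\theta)$, where $0<\epsilon<1$. No estimator of the dimension is consistent under both $P_\theta$ and $P_{\theta_n}$.*

**Proof.** Since $v_*(\theta_n)/v_*(\theta)\to1$, Theorem 1 applies. An event with probability tending to one under either law has the same property under the other. ∎

### 2.3 Prior Specification

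The prior $\Pi$ is that of Durante and Dunson. Independently,
$$
\mu\sim N(0,K_\mu),\qquad \vartheta_1\sim \mathrm{Ga}(a_1,1),\qquad \vartheta_h\sim\mathrm{Ga}(a_2,1)\quad(h\ge2),
$$
and $v_h=(\vartheta_1\cdots\vartheta_h)^{-1}$. Here $K_\mu$ is positive definite, and $a_1,a_2>0$ are arbitrary and fixed. With $v_0=1$ we have $\vartheta_h=v_{h-1}/v_h$, and the density of $(\log v_1,\dots,\log v_H)$ is proportional to
$$
v_1^{a_2-a_1}\,v_H^{-a_2}\exp\Big(-\sum_h\vartheta_h\Big). \tag{3}
$$

Let $\bar p=\int p_\theta\,\Pi(d\theta)$. For a set $B$ of parameters, a set $\mathcal E$ of data and $\xi>0$, Bayes' formula gives the usual bound (Ghosal et al., 2000)
$$
E_{\theta^0}\Pi(B\mid Y)\le P_{\theta^0}(\mathcal E^c)+P_{\theta^0}(\bar p<e^{-\xi}p_{\theta^0})+e^{\xi}\int_BP_\theta(\mathcal E)\,\Pi(d\theta). \tag{4}
$$

## 3 Posterior behavior

### 3.1 Learning the dimension

By Theorem 1, variances below the threshold cannot be consistently distinguished. We therefore compare parameters through
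$$
d_n(\theta,\theta^0)=\|\mu-\mu^0\|+\max_h\left|\log\frac{v_{(h)}\vee v_*(\theta^0)}{v^0_{(h)}\vee v_*(\theta^0)}\right|.
$$

**Theorem 3.** *For every compact $\Theta$ and $\epsilon>0$,*
$$
\sup_{\theta^0\in\Theta}E_{\theta^0}\,\Pi\{d_n(\theta,\theta^0)>\epsilon\mid Y\}\longrightarrow0 .
$$

This gives a rule for counting coordinates that uses only the posterior draw:
$$
r_\epsilon(\theta)=\#\{h:v_h>(1+\epsilon)v_*(\theta)\}.
$$

**Corollary 4.** *Fix $\epsilon>0$ and $0\le r\le H$. Uniformly over those $\theta^0\in\Theta$ with $r$ variances at least $(1+2\epsilon)v_*(\theta^0)$ and all others at most $v_*(\theta^0)$,*
$$
E_{\theta^0}\,\Pi\{r_\epsilon(\theta)=r\mid Y\}\longrightarrow1 .
$$

**Proof.** If $n$ is large and $d_n(\theta,\theta^0)$ is small, then $\theta$ is close to $\theta^0$ after ordering the variances. By continuity, $v_*(\theta)/v_*(\theta^0)$ is close to one, so $r_\epsilon(\theta)=r$. Apply Theorem 3. ∎

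Corollaries 2 and 4 show that (2), including its constant, is the boundary for learning the dimension, and that the posterior attains it.

The proof of Theorem 3, in the Appendix, uses the subnetworks formed by the first $N$ units. For each $N$ we measure, by a Kullback–Leibler divergence, the evidence for the coordinates whose variance is $O(n^{-1/2})$. Two parameters that explain the same data must have the same divergence for every $N$, up to $o(n)$. A coordinate begins to contribute when $N\rho v_h^2$ passes one, so this curve determines all such variances above the threshold.

### 3.2 Redundant coordinates

The preceding results use only a crude lower bound on prior mass. The next depends on the exact form of (3). The likelihood cannot distinguish subcritical variances, while the prior charges $\exp(-v_{h-1}/v_h)$ for each decrease. The posterior therefore makes the smallest decrease that the data permit.

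Let $\theta^0$ be fixed, with nonzero variances $v_1^0\ge\dots\ge v_r^0$ and $r<H$. Write $v_*=v_*(\theta^0)$ and $\underline v=\min(1,v_r^0)$, with $\underline v=1$ if $r=0$. In a posterior draw, call the coordinates with the $r$ largest variances *active* and the others *redundant*.

**Theorem 5.** *For this fixed $\theta^0$, the following hold with posterior probability tending to one in $P_{\theta^0}$-probability, and limits are in the same sense.*

*(a) The redundant coordinates have consecutive indices. If $h_0$ is the first of them, then*
$$
\frac{v_{h_0}}{v_*}\to1,\qquad \frac{v_{(r+1)}}{v_*}\to1,\qquad v_*\vartheta_{h_0}\to\underline v,\qquad v_*\sum_{h\ne h_0}\vartheta_h\to0 .
$$

*(b) Suppose $r\ge1$. If $v_r^0<1$, the active coordinates are the first $r$. If $v_r^0>1$, they are the last $r$.*

**Proof.** Fix $0<\lambda<\rho(\theta^0)^{-1/2}$. Form $\theta'$ by replacing the zero variances of $\theta^0$ with $\lambda/\sqrt n$. Place them after $v_1^0,\dots,v_r^0$ if $\underline v<1$, and before otherwise. Then $\sum_h\vartheta'_h=\underline v\sqrt n/\lambda+O(1)$.

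Consider the box $|\mu_t-\mu_t^0|\le n^{-2}$, $1\le v_h/v_h'\le1+1/n$. By (3), its prior mass is at least $n^{-C}\exp(-\underline v\sqrt n/\lambda)$. On this box, the joint density of the unstandardized trajectories is at least $e^{-HT/2}$ times their density under $\theta'$. The change in $\mu$ alters the conditional log-likelihood by at most $T$. Hence $p_\theta\ge c\,p_{\theta'}$ on the box. By Theorem 1, with probability tending to one,
$$
\bar p\ge n^{-C-1}\exp(-\underline v\sqrt n/\lambda)\,p_{\theta^0}.
$$
Under the prior, $\sum_h\vartheta_h$ is gamma with rate one. Apply (4) with $\mathcal E$ the whole sample space and let $\lambda\uparrow\rho(\theta^0)^{-1/2}$. Under the posterior,
$$
v_*\sum_h\vartheta_h\le\underline v+o(1). \tag{5}
$$

Let $h$ begin a maximal run of redundant indices. Theorem 3 gives $v_{h-1}\ge\underline v-o(1)$ and $v_h\le\{1+o(1)\}v_*$. Thus $v_*\vartheta_h\ge\underline v-o(1)$. By (5) there is only one run, and its first index satisfies $v_{h_0-1}\to\underline v$ and $v_{h_0}/v_*\to1$. Together with Theorem 3, this proves (a).

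If $v_r^0>1$, the limit $v_{h_0-1}\to1$ forces $h_0=1$. If $v_r^0<1$, it forces $h_0>1$. In the latter case suppose some active coordinates follow the run, and move them to the front. The likelihood is unchanged, $\sum_h\vartheta_h$ increases by at most a constant, and $v_1$ stays of order one. Meanwhile $v_H$ falls from order one to $O(n^{-1/2})$. By (3), the posterior density of $\log v$ increases by a factor at least $cn^{a_2/2}$. There are finitely many such permutations, so the original arrangements have vanishing posterior probability. ∎

## 4 Discussion

In the setting studied here, the multiplicative gamma posterior learns the dimension down to the information-theoretic limit, for every choice of its shape parameters. Theorem 5 adds two points for practice. With a fixed true parameter, the largest redundant variance estimates the smallest variance that could have been detected. Also, coordinates should be retained according to their size, since discarding the last ones can remove all the active ones.

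The results concern the exact posterior and say nothing about the mixing of a sampler. They assume Gaussian trajectories, a correctly specified $K$, and fixed $T$ and $H$. We have not determined how the redundant coordinates affect credible intervals for link probabilities. By Theorem 5 their variance has order $n^{-1/2}$, the scale expected for the estimation error of a similarity, so the effect may persist in the limit.

## 5 Appendix

Index links by $\alpha=(i,j,t)$ with $i<j$, and let $b(s)=\log(1+e^s)$. The log-likelihood ratio of similarities $s+\eta$ against $s$ is
$$
\ell(s,\eta)=\sum_\alpha\{y_\alpha\eta_\alpha-b(s_\alpha+\eta_\alpha)+b(s_\alpha)\}.
$$
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator, Frobenius and largest-entry norms, and $g$ acts entrywise. Positive constants $c,C$ may change between lines, and $\tilde O$ hides powers of $\log n$. We use that the first two derivatives of $w$ are bounded in absolute value by $w$.

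### 5.1 Proof of Theorem 1

We use a conditioned second moment, as in Perry et al. (2018). Passing to subsequences, assume that $\theta_n\to\theta_\infty$, that the deleted set $B$ is fixed, and that $\sqrt n\,v_h\to\lambda_h$ for $h\in B$. Put $\rho=\rho(\theta_\infty)$. Choose $\delta>0$, $p>1$ and $q<1$ with $p\lambda_h^2(\rho+\delta T)<q$ for all $h\in B$.

Split $z_i=(x_i,u_i)$ into retained and deleted coordinates. Let $s$ be the similarities under $\theta_n'$, and put $\eta_\alpha(u)=\sum_{h\in B}v_hu_{iht}u_{jht}$. Let $P,P'$ be the laws of $(x,Y)$ under $\theta_n,\theta_n'$. Their likelihood ratio is $L=E_u\exp\ell(s,\eta(u))$.

*Conditioning.* For $l\in B$, let $M_l$ be the symmetric $nT\times nT$ matrix with zero diagonal blocks and $(i,j)$ block
$$
v_lK^{1/2}\,\mathrm{diag}_t\big[\{w(s_{ijt})+\delta\}\eta_{ijt}(u)\big]\,K^{1/2}.
$$
Up to $o_P(1)$ in Frobenius norm, these blocks are $n^{-1}\Psi_l(z_i,z_j)$ for a fixed square-integrable kernel. Its integral operator is $\lambda_l\sum_{h\in B}\lambda_hJ_h\mathcal W^\delta J_h^*$. Here $\mathcal W^\delta$ is $\mathcal W_{\theta_\infty}$ acting on functions of $x$, with $w$ replaced by $w+\delta$, and
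$$
(J_hf)(x,u)=K^{1/2}\mathrm{diag}(u_h)f(x).
$$
Since $J_h^*J_k=1_{h=k}\Gamma$, this operator has norm at most $\max_h\lambda_h^2(\rho+\delta T)$.

The same bound holds for $\|M_l\|$ up to $o_P(1)$. To see this, truncate the spectral expansion of $\Psi_l$. The remainder gives a matrix of small expected squared Frobenius norm. The finitely many retained eigenfunctions are asymptotically orthonormal on the sample, and their diagonal blocks are $o_P(1)$.

Let $\mathcal U$ be the set of $u$ with all entries at most $\log n$ in absolute value, $\sum_i|u_i|^4\le Cn$, and $p\|M_l\|\le q$ for every $l$. Then $P(\mathcal U\mid x)\to1$ in probability. Put $L_1=E_u\{1_{\mathcal U}\exp\ell\}$ and $\Phi=\log L_1$. The function $\Phi$ is convex in $y$, and its gradient is the mean of $\eta(u)$ under the weights defining $L_1$.

*Second moment.* Let $u'$ be an independent copy of $u$, and $\eta'=\eta(u')$. By Jensen's inequality, $E'\{L_1^2\exp(\delta|\nabla\Phi|^2)\mid x\}$ is at most
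$$
E_{u,u'}\,1_{\mathcal U}(u)1_{\mathcal U}(u')\exp\sum_\alpha\{b(s+\eta+\eta')-b(s+\eta)-b(s+\eta')+b(s)+\delta\eta\eta'\}_\alpha .
$$
By Taylor expansion, the exponent is
$$
\sum_\alpha\{w(s_\alpha)+\delta\}\eta_\alpha\eta'_\alpha+\frac12\sum_\alpha w'(s_\alpha)(\eta_\alpha^2\eta_\alpha'+\eta_\alpha\eta_\alpha'^2)+O\Big(\sum_\alpha(\eta_\alpha^4+\eta_\alpha'^4)\Big).
$$
The remainder is bounded on $\mathcal U\times\mathcal U$.

Given $u\in\mathcal U$, the first sum is a Gaussian quadratic form in $u'$. Its exponential moment of order $p$ is $\prod_l\det(I-pM_l)^{-1/2}$. This is bounded because $\mathrm{tr}M_l=0$, $p\|M_l\|\le q$ and $\|M_l\|_F\le C$.

The second sum consists of boundedly many forms $\sum_{i<j}a_{ij}\chi_i\chi_j$ with $\|a\|_F=O(n^{-1/2})$. Here $\chi_i$ is $u_{iht}u_{ikt}u'_{ilt}$, or the same with $u,u'$ exchanged, set to zero if an entry of $(u_i,u_i')$ exceeds $\log n$ in absolute value. These variables are independent, centered and bounded by $\log^3n$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the tail of each form at level $a$ by $2\exp\{-c\min(a^2/\epsilon_n^2,a/\epsilon_n)\}$, where $\epsilon_n=\tilde O(n^{-1/2})$. So every fixed exponential moment is bounded for large $n$. Hölder's inequality now gives
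$$
E'\{L_1^2\exp(\delta|\nabla\Phi|^2)\mid x\}\le C. \tag{6}
$$
In particular $P(\mathcal E)\le CP'(\mathcal E)^{1/2}+o(1)$ for all events $\mathcal E$, which is one direction of contiguity.

*The other direction.* We use a gradient argument going back to Talagrand, in the form used by Caravenna et al. (2017). Fix $x$ with $P(\mathcal U\mid x)\ge1/2$. By (6) and the Paley–Zygmund and Markov inequalities, the event $\{L_1\ge1/4,\ |\nabla\Phi|\le C\}$ has conditional probability at least $c$. By convexity, its points lie at distance at least $a/C$ from the convex set $\mathcal C=\{\Phi\le-\log4-a\}$.

For independent variables in $[0,1]$ and a closed convex set, Talagrand's (1995) inequality states that $\Pr(Y\in\mathcal C)\Pr\{\mathrm{dist}(Y,\mathcal C)\ge d\}\le\exp(-d^2/4)$. Therefore
$$
P'(L\le e^{-a}/4\mid x)\le C\exp(-ca^2).
$$
So $1/L$ is tight under $P'$, which completes the proof. ∎

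### 5.2 The divergence curve

In Sections 5.2 and 5.3 we use the *truncated model*, in which each $z_{ih}$ is conditioned on $z_{ih}^\top K^{-1}z_{ih}\le\log^2n$. The trajectories remain independent and symmetric, with entries bounded by $\log n$, bounded moments, and covariance $\{1-o(1)\}K$. The total variation distance from (1), trajectories included, tends to zero.

Call a sequence $\theta_n$, possibly along a subsequence, *regular* if its variances are in decreasing order, $\theta_n\to\theta_\infty$, and $\sqrt n\,v_h\to\lambda_h\in[0,\infty]$. Put $\rho=\rho(\theta_\infty)$. A coordinate is *strong* if $\lambda_h=\infty$, and *weak* otherwise. Split $z_i=(x_i,u_i)$ accordingly. Let $\bar s$ be (1) without the weak coordinates, and $\bar\pi=g(\bar s)$.

For a set $A$ of weak coordinates, put $\eta^A_\alpha=\sum_{h\in A}v_hu_{iht}u_{jht}=\tilde O(n^{-1/2})$. Let $P_A$ be the model with link probabilities $\pi=g(\bar s+\eta^A)$. On the first $N\le n$ units, define
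$$
L_A=E_u\exp\ell(\bar s,\eta^A),\qquad \mathrm{KL}_A(N)=E_A\log L_A\ge0 .
$$
Thus $L_A$ is the likelihood ratio of $P_A$ against $P_\emptyset$ when $(x,Y)$ is observed.

**Lemma 6.** *For a regular sequence, all large $n$ and all $N\le n$,*
$$
P_A\{|\log L_A-\mathrm{KL}_A(N)|>n^{0.95}\}\le\exp(-n^{0.85}).
$$

**Proof.** Generate the links from independent uniform variables. At step $k$ reveal $z_k$ and the uniforms joining $k$ to earlier units, and call the resulting filtration $\mathcal G_k$. Let $\Delta_k$ be $\log L_A$ minus its value with unit $k$ removed. That value does not depend on the variables of step $k$. So the martingale differences of $\log L_A$ are $E(\Delta_k\mid\mathcal G_k)-E(\Delta_k\mid\mathcal G_{k-1})$.

Now $\exp\Delta_k$ is an average of $\exp\ell_k(\tilde u)$ over a law of $\tilde u$ that does not involve the links of $k$. Here $\ell_k$ collects the terms of $\ell$ involving $k$, and
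$$
\ell_k(\tilde u)=\sum_{\alpha\ni k}(y_\alpha-\pi_\alpha)\eta^A_\alpha(\tilde u)+\tilde O(1).
$$
Condition on all trajectories and on the uniforms of all other links. The Hoeffding and Jensen inequalities give $E\exp(\pm\Delta_k)\le\exp\{\tilde O(1)\}$. The martingale differences are therefore conditionally subexponential with scale $\tilde O(1)$, and Bernstein's inequality applies. ∎

**Lemma 7.** *Take a regular sequence, disjoint sets $A,B$ of weak coordinates, and $N=\lfloor an\rfloor$ with $0<a\le1$ fixed.*

*(i) $\mathrm{KL}_A(N)$ changes by $o(n)$ on passing to another regular sequence with the same limit, the same strong coordinates and the same $\lambda_h$ for $h\in A$.*

*(ii) $\mathrm{KL}_{A\cup B}(N)\ge \mathrm{KL}_A(N)+\mathrm{KL}_B(N)-o(n)$.*

*(iii) If $a\rho\lambda_h^2<1$ for all $h\in B$, then $\mathrm{KL}_{A\cup B}(N)\le \mathrm{KL}_A(N)+o(n)$.*

*(iv) If $a\rho\lambda_h^2>1$ for some $h\in B$, then $\mathrm{KL}_B(N)\ge cn$ for large $n$.*

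**Proof of (i) and (ii).** We change one link at a time, as in channel universality arguments (Deshpande et al., 2017). Let $\mathcal Z$ be observed and independent of a hidden variable $u$. Suppose the similarities are $s(\mathcal Z)+\eta(u)$ with $\eta=\tilde O(n^{-1/2})$, and write $I(s,\eta)$ for the conditional mutual information $I(u;Y\mid\mathcal Z)$.

By the chain rule, $(s_\alpha,\eta_\alpha)$ enters this quantity only through
$$
I(u;y_\alpha\mid Y_{-\alpha},\mathcal Z)=\tfrac12E\{w(s_\alpha)\,\mathrm{var}(\eta_\alpha\mid Y_{-\alpha},\mathcal Z)\}+\tilde O(n^{-3/2}).
$$
This expansion holds because the predictive log-odds of $y_\alpha$ are $s_\alpha+E(\eta_\alpha\mid Y_{-\alpha},\mathcal Z)+\tilde O(1/n)$. Changing each link in turn gives
$$
|I(s,\eta)-I(s',\eta')|\le C\sum_\alpha\big(E|s_\alpha-s'_\alpha|\,E\eta_\alpha^2+\|\eta_\alpha-\eta'_\alpha\|_{L^2}\|\eta_\alpha+\eta'_\alpha\|_{L^2}\big)+\tilde O(\sqrt n). \tag{7}
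$$
Moreover,
$$
\mathrm{KL}_A(N)=E_A\ell(\bar s,\eta^A)-I(\bar s,\eta^A)=\tfrac12\sum_\alpha Ew(\bar s_\alpha)\,E(\eta_\alpha^A)^2-I(\bar s,\eta^A)+\tilde O(\sqrt n). \tag{8}
$$
Since $E(\eta^A_\alpha)^2=O(1/n)$, these two formulas prove (i).

The sum in (8) is additive over disjoint sets. By the chain rule and the independence of $u_A$ and $u_B$,
$$
I(u_A,u_B;Y\mid x)\le I(u_A;Y\mid x,u_B)+I(u_B;Y\mid x,u_A).
$$
The right side is $I(\bar s+\eta^B,\eta^A)+I(\bar s+\eta^A,\eta^B)$. By (7) it equals $I(\bar s,\eta^A)+I(\bar s,\eta^B)+o(n)$, which proves (ii).

**Proof of (iii).** Under $P_A$, the ratio $L_{A\cup B}/L_A$ has mean one. By Markov's inequality and Lemma 6, $\log L_{A\cup B}\le\mathrm{KL}_A(N)+2n^{0.95}$ with probability tending to one. Theorem 1, applied to $N$ units, transfers this statement to $P_{A\cup B}$. Apply Lemma 6 under that law.

**Proof of (iv).** By (ii) we may take $B=\{h\}$. Write $\lambda=\lambda_h$, and let $u_i\in\mathbb R^T$ be this coordinate. We add one unit at a time, in the spirit of the cavity method (see Lelarge and Miolane, 2019). The aim is an event with polynomially small probability under $P_B$ and exponentially small probability under $P_\emptyset$.

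*Setup.* Choose $a'<a''<a$ and a closed ball $\mathcal K$ in the space of $x$ such that $a'\rho'\lambda^2>1$, where $\rho'$ is the norm (2) at $\theta_\infty$ with the kernel restricted to $\mathcal K$. If there are no strong coordinates, $\mathcal K$ is a point. On $\mathcal K\times\{1,\dots,T\}$, the operator $\mathcal W_{\theta_\infty}\Gamma$ has a continuous, strictly positive kernel and spectral radius $\rho'$. By the Perron–Frobenius theorem for such kernels, it has an eigenfunction $\phi$ with eigenvalue $\rho'$ that is bounded above and away from zero. Extend $\phi$ by zero outside $\mathcal K$.

Let $\mathcal D_k$ consist of $x_1,\dots,x_k$ and the links among these units. To break the sign symmetry, let $\sigma$ be the sign of $u_{11}$. With expectations under $P_B$, define for $2\le j\le k$
$$
m_j=1(x_j\in\mathcal K)E(\sigma u_j\mid\mathcal D_k),\qquad Q_k=E\sum_t\phi_t(x_j)m_{jt}^2,\qquad M=\frac1n\sum_{j=2}^k|m_j|^2 .
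$$
By exchangeability, $Q_k$ does not depend on $j$. It is bounded and nondecreasing in $k$, and $EM$ is comparable to $Q_k$ when $k\ge a'n$. For $k=2$, Taylor expansion gives
$$
E\{m_{21}(y_{121}-\bar\pi_{121})\}=v_hE\{1(x_2\in\mathcal K)w(\bar s_{121})\}\,E|u_{11}|\,Eu_{21}^2+\tilde O(1/n)\ge cn^{-1/2}.
$$
By Cauchy–Schwarz, $c/n\le Q_k\le C$ for all $k\ge2$.

*A recursion.* For $i>k$ put
$$
V_{it}=n^{-1/2}\sum_{j=2}^k(y_{ijt}-\bar\pi_{ijt})m_{jt},\qquad \nu_{it}=n^{-1}\sum_{j=2}^kw(\bar s_{ijt})m_{jt}^2 .
$$
Given $\mathcal D_k$ and all trajectories, the $V_{it}$ are independent, with variances $\{1+o(1)\}\nu_{it}$ and means $\beta_{it}=n^{-1/2}\sum_j(\pi_{ijt}-\bar\pi_{ijt})m_{jt}$.

Take $a'n\le k\le a''n$ and $i=k+1$, and estimate $\sigma u_i$ by $\hat u=\lambda KV_i$. Optimality of the conditional mean gives
$$
Q_{k+1}\ge E\sum_t\phi_t(x_i)(2\sigma u_{it}\hat u_t-\hat u_t^2).
$$
In the first term, expand $\pi-\bar\pi$ in powers of $v_hu_{it}u_{jt}$. The quadratic part vanishes by the symmetry of $u_i$. The remainder contributes $\tilde O(1/n)Q_k^{1/2}=o(Q_k)$. In the linear part, averaging over $u_i$ produces $\Gamma$. Conditioning on $\mathcal D_k$ then replaces $\sigma u_{jt}m_{jt}$ by $m_{jt}^2$, and averaging over $x_i$ produces $(\mathcal W_{\theta_\infty}\Gamma\phi)_t(x_j)+o(1)=\rho'\phi_t(x_j)+o(1)$. Hence
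$$
E\sum_t\phi_t(x_i)\sigma u_{it}\hat u_t=\{\lambda^2\rho'k/n+o(1)\}Q_k .
$$
The same average over $x_i$, applied to the variances, gives
$$
E\sum_t\phi_t(x_i)\hat u_t^2\le\{\lambda^2\rho'k/n+o(1)\}Q_k+CE|\beta_i|^2 .
$$
So for some $\delta>0$, throughout this range of $k$,
$$
Q_{k+1}\ge(1+2\delta)Q_k-CE|\beta_{k+1}|^2 .
$$
Since $c/n\le Q_k\le C$, some $k$ in the range has $Q_{k+1}\le(1+\delta)Q_k$. Fix this $k$. Then $E|\beta_{k+1}|^2\ge2c_0EM$ for a constant $c_0>0$.

*The event.* Let $\mathcal H$ be generated by $\mathcal D_k,u_1,\dots,u_k$, and put $\zeta=E(|\beta_{k+1}|^2\mid\mathcal H)$. By Cauchy–Schwarz, $|\beta_i|^2\le\tilde O(1)M=\tilde O(1)$. Also $E\{\zeta1(\zeta>c_0M)\}\ge c_0EM\ge c/n$. Therefore $P_B(\zeta>c_0M)\ge n^{-2}$, and $M>0$ on this event.

Let $\mathcal E$ be the event that $M>0$ and that the variables
$$
U_i=M^{-1}\sum_t(V_{it}^2-\nu_{it}),\qquad k<i\le N,
$$
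have average at least $c_0/2$. It depends only on $(x,Y)$.

Under $P_B$ and given $\mathcal H$, the $U_i$ are independent with mean $\zeta/M+o(1)$ and variance $\tilde O(1)$. Chebyshev's inequality gives $P_B(\mathcal E)\ge n^{-2}/2$. Under $P_\emptyset$ and given $\mathcal D_k$ and $x$, they are independent and centered. They are also uniformly subexponential, by Hoeffding's inequality for $V_{it}/\sqrt M$. Hence $P_\emptyset(\mathcal E)\le e^{-2cn}$. It follows that
$$
P_B(\log L_B\ge cn)\ge n^{-2}/2-e^{-cn}.
$$
By Lemma 6, $\mathrm{KL}_B(N)\ge cn-n^{0.95}$. ∎

### 5.3 Two explanations of the same data

We must now remove the knowledge of the strong coordinates. Write $D_G$ for the principal submatrix of $D$ on a set $G$.

**Lemma 8.** *Let $S,S'$ be symmetric $n\times n$ matrices of rank at most $H+1$, with $\|g(S')-g(S)\|\le C\sqrt n$. Put $D=S'-S$, and suppose $\|S_{G_0}\|_\infty\le R$. Then*
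$$
\|D_{G_0}\|_F\le C_R\sqrt n\,(1+\|D\|_\infty).
$$
*If $\|D\|_\infty=\tilde O(1)$, one can remove $O(n^{2/3})$ indices from $G_0$ to obtain a set $G$ with $\|D_G\|_\infty=o(1)$ and $\|D_G\|_F\le C_R\sqrt n$.*

**Proof.** For $|s|\le R$ we have $\{g(s+d)-g(s)\}d\ge c_Rd^2/(1+|d|)$. Sum over $G_0\times G_0$. The left side is at most $C\sqrt n$ times the nuclear norm of $D_{G_0}$, which is at most $\sqrt{2H+2}\,\|D_{G_0}\|_F$. This proves the first claim.

Let $\Lambda$ project onto the range of $D_{G_0}$, and remove the indices with $\Lambda_{ii}>n^{-2/3}$. There are at most $(2H+2)n^{2/3}$ of them. For the others,
$$
|D_{ij}|\le\|D_{G_0}\|(\Lambda_{ii}\Lambda_{jj})^{1/2}=\tilde O(n^{-1/6}).
$$
Repeat the first argument on $G$. ∎

**Proposition 9.** *Let $\theta=\theta_n$ be regular and $\epsilon>0$. In the truncated model there are sets $\mathcal E_n$ of data such that, for large $n$,*
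$$
P_\theta(\mathcal E_n^c)\le\exp(-n^{0.8}),\qquad \sup_{\theta':\,d_n(\theta',\theta)>\epsilon}P_{\theta'}(\mathcal E_n)\le\exp(-n^{0.8}).
$$

**Proof.** Let $A$ be the set of all weak coordinates. Write $L_A(\tilde v)$ for $L_A$ with the weak variances replaced by $\tilde v$. Let $S_t$ and $\bar S_t$ be the matrices of $s_{ijt}$ and $\bar s_{ijt}$, diagonals included.

Call $(u_i)_{i\le N}$ *balanced* if $\sum_i|u_i|^4\le Cn$ and
$$
\Big|\sum_{j\le N}1(|x_j|\le R)\,w(\bar s_{ijt})\,(1,x_{j\cdot t})\,u_{jht}\Big|\le n^{0.95} \tag{9}
$$
for all $i\le N$, all $t$, all $h\in A$ and all integers $R\le n$. Call $(Y,z)$ *typical* if the following hold.

1. For each $t$, $\|Y_t-g(S_t)\|\le C\sqrt n$, and the empirical second moment matrix of $(1,z_{i\cdot t})$ is within $1/\log n$ of the identity. Also $\sum_i|z_i|^4\le Cn$.
2. For each $N\le n$, $\log L_A\ge\mathrm{KL}_A(N)-n^{0.95}$ and $\sup_{\tilde v\in[0,1]^A}\log L_A(\tilde v)\le\mathrm{KL}_A(N)+2n^{0.95}$.
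3. For each $N\le n$, balanced $u$ supply at least half of the integral $L_A$.

Each condition fails with probability $o\{\exp(-n^{0.8})\}$. For condition 1 this follows from Hoeffding's inequality and a net of the unit sphere, uniformly over all parameters, regular or not. For condition 2, use Lemma 6 and apply Markov's inequality to $L_A(\tilde v)/L_A$ on a grid of mesh $n^{-3}$. Rounding to this grid changes $\log L_A(\tilde v)$ by $o(1)$. For condition 3, Hoeffding's inequality shows that the true $u$ is unbalanced with probability at most $\exp(-n^{0.85})$. The unbalanced share of $L_A$ is the conditional probability of this event given $(x,Y)$ on the first $N$ units, so Markov's inequality applies.

Let $\mathcal E_n$ consist of the $Y$ for which some $z$ makes $(Y,z)$ typical. The first bound follows. Suppose the second fails along a sequence $\theta'$, whose variances we put in decreasing order. We show that $d_n(\theta',\theta)\to0$ along a subsequence, a contradiction.

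*Step 1: the strong variances agree.* Some $Y\in\mathcal E_n$ satisfies condition 1 both for $(\theta,z)$ and for $(\theta',z')$, with suitable $z,z'$. Fix $t$ and a large integer $R$. Constants without a subscript do not depend on $R$.

The set $G_0=\{i:|z_i|\le R\}$ omits at most $Cn/R^4$ units. By Cauchy–Schwarz and the fourth moment bounds, omitting any $O(n/R^4)$ units changes either second moment matrix by $O(R^{-2})$.

Put $\omega=|\mu_t'|+v_1'$. On $G_0$ we have $\|S'_t\|_F\ge cn\omega$ and $\|S_t\|_F\le Cn$. By Lemma 8, their difference has Frobenius norm $\tilde O\{(1+\omega)\sqrt n\}$ there. Hence $\omega$ is bounded, and the second part of Lemma 8 provides a set $G$.

After centering its rows and columns, $(S_t)_G$ has $h$th eigenvalue $nv_h\{1+O(R^{-2})\}$, and likewise for $S_t'$. Weyl's inequality gives
$$
|v_h-v_h'|\le CR^{-2}(v_h+v_h')+C_Rn^{-1/2}.
$$
Averaging the entries gives $|\mu_t-\mu_t'|\le CR^{-2}+o(1)$. Since $R$ is arbitrary, along a subsequence $\theta'$ is regular, with the same limit and the same strong coordinates as $\theta$. Moreover $v_h'/v_h\to1$ for every strong $h$.

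*Step 2: the divergence curves agree.* As $\theta'$ is now regular, we may choose $Y$ typical for both $(\theta,z)$ and $(\theta',z')$. We claim that, uniformly over $N$ and over $u$ balanced for $(\theta,x)$,
$$
\ell(\bar s,\eta^A(u))-\ell(\bar s',\eta^A(u))=o(n). \tag{10}
$$
By Taylor expansion, this difference is
$$
\sum_\alpha\eta^A_\alpha(\bar\pi'_\alpha-\bar\pi_\alpha)+O\Big(\sum_\alpha(\eta_\alpha^A)^2\min(1,|\bar s'_\alpha-\bar s_\alpha|)\Big).
$$
Fix $h\in A$ and $t$. Let $f\in\mathbb R^n$ have entries $u_{iht}$ for $i\le N$, and zero otherwise. Diagonal terms are negligible, so it suffices to show that
$$
f^\top\{g(\bar S_t')-g(\bar S_t)\}f=o(n^{3/2}),\qquad \sum_{i,j}f_i^2f_j^2\min(1,|\bar s'_{ijt}-\bar s_{ijt}|)=o(n^2). \tag{11}
$$

The weak coordinates contribute $O(\sqrt n)$ to $S_t$ and $S_t'$ in Frobenius norm. By condition 1, therefore, $\|g(\bar S_t')-g(\bar S_t)\|\le C\sqrt n$. Apply Lemma 8 to $\bar S_t,\bar S_t'$ and $G_0=\{i:|x_i|\le R\}$. We obtain $G$ such that $D=(\bar S_t'-\bar S_t)_G$ satisfies
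$$
\|D\|_F\le C_R\sqrt n,\qquad \|D\|_\infty=o(1).
$$
We also have $|f|^2\le Cn$ and $|f_{G^c}|^2\le Cn/R^2$. The second quantity in (11) is thus at most $Cn^2/R^2+o(n^2)$.

In the first quantity, replacing $f$ by $f_G$ costs at most $Cn^{3/2}/R$. On $G$, the matrix $g(\bar S'_t)-g(\bar S_t)$ equals the entrywise product $W\circ D$ up to $o(\sqrt n)$ in Frobenius norm, where $W_{ij}=w(\bar s_{ijt})$.

Let $Z$ have rows $(1,x_{i\cdot t})$, $i\in G$, and let $Q$ project onto the orthogonal complement of its columns. Write $(\bar S'_t)_G=\mu_t'\mathbf 1\mathbf 1^\top+XX^\top$, where $X$ holds the unstandardized strong coordinates of the second explanation. Then $QD=QXX^\top$. The smallest eigenvalue of $X^\top X$ is at least $cn$ times the smallest strong variance, so it is of larger order than $\sqrt n$. Hence
$$
\|QDQ\|_F\le\|QX\|_F^2\le\frac{\|D\|_F^2}{\lambda_{\min}(X^\top X)}=o(\sqrt n).
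$$
If there are no strong coordinates, $QDQ=0$. In both cases this part of $D$ contributes $o(n^{3/2})$ to (11).

The rest is $D-QDQ=\Delta Z^\top+Z\Delta^\top$, where $\Delta=\frac12(I+Q)DZ(Z^\top Z)^{-1}$ satisfies $\|\Delta\|_F\le C_R$. Since $|G_0\setminus G|=O(n^{2/3})$, (9) gives
$$
|f_G^\top\{W\circ(\Delta Z^\top)\}f_G|\le\sum_{i\in G}|f_i|\,|\Delta_i|\,\Big|\sum_{j\in G}W_{ij}Z_jf_j\Big|\le C_R\sqrt n\,\{n^{0.95}+\tilde O(n^{2/3})\}=o(n^{3/2}).
$$
Letting $n\to\infty$ and then $R\to\infty$ proves (11), and hence (10).

Conditions 2 and 3, together with (10), now give
$$
\mathrm{KL}_A(N)\le\log L_A+o(n)\le\log L_A'(v_A)+o(n)\le\mathrm{KL}_A'(N)+o(n),
$$
where primes refer to $(\theta',z')$ and $v_A$ lists the weak variances of $\theta$. Exchanging the two explanations yields
$$
\mathrm{KL}_A(N)=\mathrm{KL}_A'(N)+o(n)\quad\text{for all }N\le n. \tag{12}
$$

*Step 3: the weak variances agree above the threshold.* Suppose $\lambda_h\vee\rho^{-1/2}\ne\lambda_h'\vee\rho^{-1/2}$ for some weak $h$, and take the first such $h$. By symmetry assume that the first quantity is larger. Let $A_1$ be the weak indices before $h$, and $B=\{h,\dots,H\}$. For $k\in A_1$ we have $\lambda_k\ge\lambda_h>\rho^{-1/2}$, so $\lambda_k=\lambda_k'$.

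Choose $a\in(0,1]$ with $a\rho\lambda_h'^2<1<a\rho\lambda_h^2$, and put $N=\lfloor an\rfloor$. Parts (ii) and (iv) of Lemma 7 give
$$
\mathrm{KL}_A(N)\ge\mathrm{KL}_{A_1}(N)+cn-o(n).
$$
Parts (iii) and (i) give
$$
\mathrm{KL}_A'(N)\le\mathrm{KL}_{A_1}'(N)+o(n)=\mathrm{KL}_{A_1}(N)+o(n).
$$
This contradicts (12). Together with Step 1, we conclude that $d_n(\theta',\theta)\to0$. ∎

### 5.4 Proof of Theorem 3

We return to the Gaussian model. By compactness and permutation invariance, it suffices to treat a regular sequence $\theta^0\in\Theta$.

*Tests.* Put $n_1=n-\lceil n^{3/4}\rceil$, and apply Proposition 9 with $n_1$ units and tolerance $\epsilon/2$. The functions $d_{n_1}(\cdot,\theta^0)$ and $d_n(\cdot,\theta^0)$ differ uniformly by $o(1)$. Let $\mathcal E$ be the event that every subnetwork on $n_1$ units belongs to the resulting set.

Call a unit good if its trajectories satisfy the truncation for $n_1$. Units fail to be good independently, with probability at most $\exp(-c\log^2n)$. Thus all are good with probability tending to one. There are at most $\exp(2n^{3/4}\log n)$ subnetworks, so $P_{\theta^0}(\mathcal E)\to1$.

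Under any $\theta$, fewer than $n_1$ units are good with probability at most $\exp(-n^{3/4})$. Otherwise, given the set of good units, the first $n_1$ of them follow the truncated model. Hence
$$
P_\theta(\mathcal E)\le2\exp(-n^{3/4})\qquad\text{whenever }d_n(\theta,\theta^0)>\epsilon .
$$

*Marginal likelihood.* Using the same standardized trajectories under both parameters gives $\mathrm{KL}(P_{\theta^0}\|P_\theta)\le Cn^2\|\theta-\theta^0\|^2$. Consider the box on which every entry of $\theta-\theta^0$ lies in $[n^{-2/3},2n^{-2/3}]$. On it, the divergence and all the $\vartheta_h$ are $O(n^{2/3})$. By (3), its prior mass is at least $\exp(-Cn^{2/3})$.

Jensen's inequality then gives $E_{\theta^0}\log(p_{\theta^0}/\bar p)\le Cn^{2/3}$. The negative part of this logarithm has mean at most one, so Markov's inequality yields
$$
P_{\theta^0}\{\bar p<\exp(-n^{0.7})\,p_{\theta^0}\}\longrightarrow0 .
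$$
The theorem follows from (4) with $\xi=n^{0.7}$. ∎
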